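# Decentralized Restless Bandit with Unknown Dynamics: A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players share a set of arms with unknown Markovian rewards, cannot communicate, and lose reward when they collide. H. Liu, K. Liu and Q. Zhao introduced the decentralized RUCB policy for this problem and stated an explicit logarithmic bound on its regret. We prove their theorem from one solution of the Poisson equation and one application of Markov's inequality. No concentration theorem or stopping-time lemma is used. The proof covers both collision models and every time horizon, under a weaker condition on the policy parameters. It shows that the expected number of slots lost to ranking errors, over all time, is less than three. Two constants in the original statement are too small as printed. We correct them and prove that neither correction can be omitted.

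## I. Introduction

### A. MAB with a Single Player

A player in a multi-armed bandit (MAB) problem repeatedly chooses one of $N$ arms whose reward laws are unknown. The reward lost through not knowing these laws is called the regret. For i.i.d. rewards, Lai and Robbins [1] identified the optimal growth of regret as logarithmic, and Auer et al. [3] attained this order with the simple index UCB-1. Corresponding results for Markovian arms that freeze when passive are due to Anantharam et al. [2] and to Tekin and Liu [4].

### B. Decentralized MAB with Multiple Players

With $M<N$ players who cannot exchange information, a policy must also avoid collisions. Logarithmic regret for i.i.d. rewards was obtained in [5], [6]. Markovian rewards add a difficulty. Between two visits by one player, an arm may be moved by the others. The player's sample mean is therefore built from disconnected pieces of a trajectory, and these pieces are chosen adaptively.

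Liu, Liu and Zhao [7] proposed decentralized Restless UCB (RUCB) for this setting. Their main result, [7, Theorem 1], bounds its regret when unengaged arms are frozen. The argument there quotes a stopping-time lemma from [2] and states the central estimate, the probability of misranking two arms, without proof. The journal version [8] analyzes a variant that ranks arms by sample mean alone. It applies Gillman's Chernoff bound [9] to each state on each piece of the trajectory and combines the results.

### C. Main Results

We give a self-contained proof of [7, Theorem 1], with two constants corrected. For each arm, we use a function $h$ that satisfies the Poisson equation $h(x)-Ph(x)=x-\mu$. It plays two roles.

1. The increments of $h$ telescope. This bounds the cost of replacing rewards by their means.
2. For $v=c+h$ with a suitable constant $c$, the product of $v(\text{next state})/Pv(\text{current state})$ over a player's observations has mean one. An inaccurate sample mean forces this product to be large, so Markov's inequality bounds its probability.

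The product treats all of a player's observations of an arm at once. No union bound over states, pieces or sample sizes is needed, and the chain is never compared with a stationary one.

The first correction is a missing factor $N$ in the exploration term, which is already present in [8]. The second is that the additive constant must depend on the spectral gaps. Theorem 2 shows that the statement is false if either correction is left out. Every other term of the original bound is retained or improved.

Other analyses of restless bandits, such as [10], [11], design the policy so that the observations it uses form a single trajectory, and then apply Lezaud's inequality [12]. Sharp spectral inequalities for a single trajectory are given in [13], with a short operator proof in [14]. The martingale inequalities of Glynn and Ormoneit [15] and Moulos [16] are closer to our method. Their variance parameter, however, is quadratic in a mixing or hitting time, while the hypothesis of [7] allows only the first power of the inverse spectral gap.

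Our ingredients are classical. The additive use of the Poisson equation is standard and appears in [15]. The mean-one product goes back to Donsker and Varadhan [17]; see also [18]. Moulos [19] applies an exponential martingale of this type, built from a Perron eigenvector, to rested bandits, and $c+h$ can be viewed as a first-order approximation of that eigenvector. Our bound on $h$ is in substance Seneta's bound [21] in terms of Kemeny's constant [20]. The contribution here is their combination into a short proof, and we prove each fact that we use.

**Notation.** For a transition matrix $P$ and a function $h$ on its states, $Ph(x)=\sum_yP(x,y)h(y)$. As in [7], $k\oslash l$ is the element of $\{1,\dots,l\}$ congruent to $k$ modulo $l$.

## II. Problem Formulation

There are $N$ arms and $M$ players, with $1\le M<N$. In slot $u=1,2,\dots$, arm $i$ has a state $s_i(u)$ in a finite set $\mathcal S_i\subset(0,\infty)$, and this state is also its reward. Initial states are arbitrary. In each slot, every player selects an arm and observes its state, whether or not there is a collision. An arm is *engaged* if at least one player selects it.

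Let $\mathcal F_u$ be generated by all states and selections in slots $1,\dots,u$. If arm $i$ is engaged in slot $u$, then $s_i(u+1)$ has conditional law $P_i(s_i(u),\cdot)$ given $\mathcal F_u$. Otherwise $s_i(u+1)=s_i(u)$. This is the *exogenous restless model*.

Each $P_i$ is irreducible, aperiodic and reversible. It has stationary distribution $\pi^i$, mean reward $\mu_i=\sum_s s\pi^i_s$, and spectral gap $\epsilon_i=1-\lambda_i$, where $\lambda_i$ is its second largest eigenvalue. For a one-state arm, put $\epsilon_i=1$. As in [7], the means are distinct. For the analysis we number the arms so that $\mu_1>\dots>\mu_N$, and write

$$
\mu^*=\sum_{i=1}^M\mu_i,\qquad \Delta=\min_{j\le M}(\mu_j-\mu_{j+1}),\qquad G=N\mu^*-M\sum_{i=1}^N\mu_i>0 .
$$

The symbols $s_{\max}$, $s_{\min}$, $|\mathcal S|_{\max}$, $\pi_{\min}$, $\epsilon_{\min}$ and $\epsilon_{\max}$ denote extrema over all arms and states.

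There are two collision models. In the *sharing model*, every engaged arm pays its reward once. In the *zero-reward model*, an arm selected by two or more players pays nothing. If $R(t)$ is the total reward paid in the first $t$ slots, the regret is

$$
r(t)=t\mu^*-\mathbb E R(t).
$$

The definition in [7] includes an unspecified $O(1)$ term, which is set to zero in the proof there. We do the same.

## III. The Decentralized RUCB Policy

The policy of [7] has two parameters, $L$ and $D$. It is restated in Fig. 1.

> **Decentralized RUCB**
>
> Suppose a new epoch is to start in slot $\tau$, after $n_O$ exploration epochs and $n_I$ exploitation epochs. Initially $\tau=1$ and $n_O=n_I=0$. Let $X=(4^{n_O}-1)/3$, the number of exploration plays that each player has made on each arm.
>
> 1. If $X\le D\ln\tau$, run an *exploration epoch* of $N$ subepochs, each of length $4^{n_O}$. In subepoch $m$, player $k$ selects entry $(m-k+N+1)\oslash N$ of a fixed common list of the arms.
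>
> 2. If $X>D\ln\tau$, run an *exploitation epoch* of $M$ subepochs, each of length $2\cdot4^{n_I}$. At its start, each player ranks the arms in decreasing order of the index
> $$\bar s_i+\sqrt{L\ln\tau/T_i},$$
> where $T_i$ and $\bar s_i$ are the number and the average of all its own earlier observations of arm $i$. In subepoch $m$, player $k$ selects the arm to which it gave rank $(m-k+M+1)\oslash M$.

*Fig. 1. The policy of [7].*

The epoch boundaries are deterministic, and the first epoch is an exploration epoch. No collision occurs during exploration. Call an exploitation epoch *good* if every player ranks arms $1,\dots,M$ first, in this order, and *bad* otherwise. Throughout a good epoch, the $M$ best arms are engaged without collision.

## IV. The Logarithmic Regret of Decentralized RUCB

Put

$$
H_i=\frac{|\mathcal S_i|\max\mathcal S_i}{\epsilon_i},\qquad H=\frac{|\mathcal S|_{\max}\,s_{\max}}{\epsilon_{\min}}\ \ge H_i .
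$$

Let $W=\mu^*-\mu_N$ in the sharing model and $W=2Ms_{\max}$ in the zero-reward model.

**Theorem 1.** *Suppose that*

$$
L\ge 80\,s_{\max}H,\qquad D\ge 4L/\Delta^2. \tag{1}
$$

*Then, in either collision model and for every $t\ge1$, decentralized RUCB satisfies*

$$
r(t)\le(4D\ln t+1)\,G+3W+\sum_{i=1}^NH_i. \tag{2}
$$

*The term $3W$ may be omitted when $t\le N$.*

*Proof:* See Appendix A. ∎

We now derive the form stated in [7]. The hypothesis there is

$$
L\ge\frac1{\epsilon_{\min}}\left(\frac{80\,s_{\max}^2|\mathcal S|_{\max}^2}{3-2\sqrt2}+10s_{\max}^2\right),\qquad D\ge\frac{4L}{\Delta^2}. \tag{3}
$$

Define

$$
A_i=\frac{\sum_{s\in\mathcal S_i}s}{\min_{s}\pi^i_s},\qquad b_{ij}=\frac{|\mathcal S_i|+|\mathcal S_j|}{\pi_{\min}},
$$

$$
\Gamma(t)=3\left\lceil\log_4\left(\tfrac32(t-N)+1\right)\right\rceil\left(1+\frac{\epsilon_{\max}\sqrt L}{10s_{\min}}\right).
$$

In the sharing model let

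$$
B=\sum_{i<M}\sum_{j\ne i}\mu_ib_{ij}+\sum_{j>M}(\mu_M-\mu_j)b_{Mj}+\sum_{j<M}\mu_Mb_{Mj},
$$

and in the zero-reward model let $B=\mu^*\sum_{i\le M}\sum_{j\ne i}b_{ij}$. The two bounds printed in [7, Theorem 1], for $t$ at the end of an epoch, then read

$$
r(t)\le(4D\ln t+1)\frac GN+\Gamma(t)B+\sum_{i=1}^NA_i. \tag{4}
$$

Two subscripts in the sums defining $B$ appear to be misprinted in [7]. We use only $b_{ij}\ge2/\pi_{\min}$, so the way they are read does not matter.

**Corollary 1** ([7, Theorem 1], corrected). *Under (3), in either collision model and for every $t\ge N$,*

$$
r(t)\le(4D\ln t+1)\,G+\Gamma(t)B+\sum_{i=1}^N\frac{A_i}{\epsilon_i}. \tag{5}
$$

*For all sufficiently large $t$, the last sum may be replaced by $\sum_iA_i$.*

*Proof:* Condition (3) implies (1). Since $|\mathcal S_i|\le1/\min_s\pi^i_s$, we have $H_i\le A_i/\epsilon_i$. In the sharing model, $B\ge\sum_{i<M}\mu_i+\mu_M-\mu_N=W$. In the zero-reward model, $B\ge2M\mu_1/\pi_{\min}\ge W$, because $\mu_1\ge\pi_{\min}s_{\max}$. Finally, $\Gamma(N)=0$, $\Gamma(t)\ge3$ for $t>N$, and $\Gamma(t)\to\infty$. Both claims now follow from (2). ∎

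The next theorem shows that the leading coefficient in (2) is exact and that both differences between (4) and (5) are needed. It is not used in the proof of Theorem 1.

**Theorem 2.**

*(a) Under (1), infinitely many epochs end at a time $t$ with*

$$
r(t)\ge4DG\ln(t/8)-\sum_iH_i .
$$

*Consequently, for any system and any $L$ allowed by (3), the bound (4) fails once $D$ is large enough, whatever constant is added to it.*

*(b) For some system and some parameters satisfying (3), the bound (5) with $A_i$ in place of $A_i/\epsilon_i$ fails at the end of an epoch.*

*Proof:* See Appendix B. ∎

## V. Conclusion

A bounded solution of the Poisson equation is enough to analyze decentralized RUCB. Used additively, it controls the transient of each arm. Used multiplicatively, it controls each player's sample means, however the other players move the arms between visits. The resulting bound shows that all logarithmic growth of the regret comes from the exploration schedule, while ranking errors and collisions cost only a constant.

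## Appendix A. Proof of Theorem 1

**Lemma 1.** *For each arm $i$ there is a function $h_i:\mathcal S_i\to[0,H_i]$ with $h_i(x)-P_ih_i(x)=x-\mu_i$ for all $x$.*

*Proof:* Write $P=P_i$, and let $\Pi$ be the matrix all of whose rows equal $\pi^i$. The series $Z=\sum_{n\ge0}(P^n-\Pi)$ converges geometrically. The rows of $Z$ sum to zero, and

$$
Z-PZ=I-\Pi,\qquad \operatorname{tr}Z=\sum_{\lambda\ne1}\frac1{1-\lambda}\le\frac{|\mathcal S_i|}{\epsilon_i},
$$

where $\lambda$ runs over the eigenvalues of $P$ with multiplicity.

For $x\ne y$ we have $Z_{xy}=(PZ)_{xy}-\pi^i_y<\max_zZ_{zy}$. So each column of $Z$ attains its maximum on the diagonal. For fixed $x$, the numbers $Z_{yy}-Z_{xy}$ are therefore nonnegative, and their sum over $y$ is $\operatorname{tr}Z$. Hence

$$
h_i(x)=H_i-\sum_{y\in\mathcal S_i}(Z_{yy}-Z_{xy})\,y
$$

lies in $[0,H_i]$. It differs from $\sum_yZ_{xy}\,y$ by a constant, so $Z-PZ=I-\Pi$ gives the required equation. ∎

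**Lemma 2.** *Assume (1). If an exploitation epoch starts in slot $\tau$, then for each player and each arm $i$,*

$$
\Pr\big(|\bar s_i-\mu_i|\ge\Delta/4\big)\le2\tau^{-4}.
$$

*Proof:* Write $P=P_i$ and $Y_u=s_i(u)$. Let $U$ be the random set of slots before $\tau$ in which the player selected arm $i$. Then $|U|\ge X>D\ln\tau$. The set $U$ is a union of $K$ subepochs, at most one from each epoch. Their lengths are distinct powers of two, so $2^K\le|U|+1\le\tau$.

Let $c=8s_{\max}H/\Delta$, which is at least $H$. For the upper tail, take $f(x)=x-\mu_i$ and $v=c+h_i$. For the lower tail, take $f(x)=\mu_i-x$ and $v=c+H-h_i$. In both cases

$$
v-Pv=f,\qquad |f|\le s_{\max},\qquad c\le v\le c+H\le2c .
$$

Since $\ln z\ge1-1/z$, at every state

$$
\ln\frac v{Pv}\ \ge\ \frac fv\ \ge\ \frac fc-\frac{s_{\max}H}{c^2}\ =\ \frac{f-\Delta/8}{c}. \tag{6}
$$

Consider

$$
\Lambda=\prod_{u\in U}\frac{v(Y_{u+1})}{Pv(Y_u)}
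=\prod_{u\in U}\frac{v(Y_{u+1})}{v(Y_u)}\cdot\prod_{u\in U}\frac{v(Y_u)}{Pv(Y_u)}. \tag{7}
$$

The event $\{u\in U\}$ belongs to $\mathcal F_u$, and on this event $\mathbb E[v(Y_{u+1})\mid\mathcal F_u]=Pv(Y_u)$. Conditioning successively on $\mathcal F_{\tau-1},\dots,\mathcal F_1$ gives $\mathbb E\Lambda=1$.

The first product on the right of (7) telescopes within each subepoch to a ratio of two values of $v$. It is therefore at least $2^{-K}\ge\tau^{-1}$. On the event $\sum_{u\in U}f(Y_u)\ge|U|\Delta/4$, (6) and (1) show that the logarithm of the second product is at least

$$
\frac{|U|\Delta}{8c}\ \ge\ \frac{D\Delta^2\ln\tau}{64\,s_{\max}H}\ \ge\ 5\ln\tau .
$$

Thus $\Lambda\ge\tau^4$ on this event. By Markov's inequality, the event has probability at most $\tau^{-4}$. Adding the two tails proves the lemma. ∎

We now bound the regret.

**Replacing rewards by means.** Let $E_u$ be the set of arms engaged in slot $u$. Let $C_u\subseteq E_u$ consist of those that pay nothing because of a collision, so that $C_u$ is empty in the sharing model. Put

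$$
\ell_u=\mu^*-\sum_{i\in E_u}\mu_i+\sum_{i\in C_u}s_i(u).
$$

Since $1\le|E_u|\le M$, we have $0\le\ell_u\le W$. The reward paid in slot $u$ falls short of $\mu^*$ by $\ell_u+\sum_{i\in E_u}(\mu_i-s_i(u))$. By Lemma 1, and because unengaged arms are frozen,

$$
\mathbb E\big[h_i(s_i(u+1))-h_i(s_i(u))\mid\mathcal F_u\big]=\mathbf 1\{i\in E_u\}\,(\mu_i-s_i(u)).
$$

Take expectations and sum over $u\le t$ and over $i$. The left side telescopes, which gives

$$
\Big|\,r(t)-\mathbb E\sum_{u\le t}\ell_u\Big|\le\sum_{i=1}^NH_i. \tag{8}
$$

**Exploration epochs.** An exploration epoch lasts $N4^{n_O}$ slots and engages each arm in $M4^{n_O}$ of them, without collision. It thus adds $4^{n_O}G$ to $\sum_u\ell_u$, while raising $X$ by $4^{n_O}$ to $4X+1$. The last such epoch to start by slot $t$ starts with $X\le D\ln t$. Since $\ell_u\ge0$, exploration contributes at most $(4D\ln t+1)G$ to $\sum_{u\le t}\ell_u$.

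**Exploitation epochs.** Suppose an exploitation epoch starts in slot $\tau$. Every player has $T_i>D\ln\tau$ for every arm, so the square root in each index is at most $\sqrt{L/D}\le\Delta/2$. If $|\bar s_i-\mu_i|<\Delta/4$ for all players and arms, then every index of arm $i$ lies in the open interval $(\mu_i-\Delta/4,\ \mu_i+3\Delta/4)$. The epoch is then good, because $\mu_i-\mu_j\ge\Delta$ whenever $i\le M$ and $j>i$. By Lemma 2, the epoch is bad with probability at most $2MN\tau^{-4}$.

Counting the earlier epochs gives $\tau\ge N+1+\frac{2M}3(4^{n_I}-1)$, so the length $2M4^{n_I}$ of this epoch is at most $3\tau$. The starting slots are distinct integers greater than $N$. The expected total length of all bad epochs is therefore at most

$$
\sum_{\tau>N}3\tau\cdot2MN\tau^{-4}\le6MN\int_N^\infty x^{-3}\,dx=\frac{3M}N<3 .
$$

In good epochs $\ell_u=0$. Hence exploitation contributes at most $3W$ to $\mathbb E\sum_{u\le t}\ell_u$, and contributes nothing if $t\le N$. Together with (8), this proves (2). ∎

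## Appendix B. Proof of Theorem 2

**Part (a).** Both types of epoch occur infinitely often. If the policy eventually only exploited, $X$ would stay fixed while $D\ln\tau\to\infty$. If it eventually only explored, $X$ would grow linearly in $\tau$. Each case contradicts the rule in Fig. 1.

So infinitely often an exploitation epoch, starting in a slot $\tau$, is followed by an exploration epoch, ending in a slot $t$. Let $X$ be the exploration count at $\tau$. The two epochs have lengths at most $3\tau$ and $N(3X+1)\le4NX\le4\tau$, so $t\le8\tau$. By slot $t$, exploration has contributed

$$
(4X+1)G>4DG\ln\tau\ge4DG\ln(t/8)
$$

to $\sum_u\ell_u$. The lower bound follows from (8) and $\ell_u\ge0$.

The right side of (4) equals $(4DG/N+C)\ln t+O(1)$, where $C$ does not depend on $D$. Since $N\ge2$, this coefficient is smaller than $4DG$ when $D$ is large.

**Part (b).** Take $M=1$, $N=2$, $\mathcal S_1=\{7,9\}$ and $\mathcal S_2=\{1,3\}$. Each arm switches state with probability $p$ when played. Arm 1 starts in its stationary distribution and arm 2 starts in state 1. Then $\Delta=G=6$ and $\epsilon_1=\epsilon_2=2p$.

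Write $X_a=(4^a-1)/3$. After $a$ exploration epochs and $b$ exploitation epochs, the next slot is $\tau(a,b)=1+2X_a+2X_b$. For a large integer $n$, set

$$
\tau=\tau(n,2n),\qquad D=X_n/\ln\tau,\qquad L=9D,
$$

and choose $p$ to give equality in the first condition of (3). The second condition also holds with equality. As $n\to\infty$, we have $\tau=\Theta(16^n)$, while $D$, $L$ and $1/p$ are all $\Theta(4^n/n)$.

The epoch counts pass through $(n,2n)$. Indeed, at $(n,b)$ with $b<2n$ the policy exploits, since $X_n>D\ln\tau(n,b)$. At $(a,2n)$ with $a<n$ it explores, since $X_a\le X_n/4$ and $\tau(a,2n)\ge\tau/2\ge\sqrt\tau$.

At $(n,2n)$ we have $X_n=D\ln\tau$, so the policy explores. This epoch ends at $t=\tau+2\cdot4^n-1$, with exploration count $X_{n+1}=4D\ln\tau+1$.

Every sample mean is within $1<\Delta/4$ of its true mean, so every exploitation epoch is good and the sequence of plays is deterministic. Each play of arm 1 has expected reward 8. Play number $k+1$ of arm 2 has expected reward $2-(1-2p)^k$. Since $pX_{n+1}\to\infty$,

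$$
r(t)=6X_{n+1}+\frac{1-(1-2p)^{X_{n+1}}}{2p}=6X_{n+1}+\Theta(4^n/n).
$$

On the other hand, the quantities $D\ln(t/\tau)$, $\epsilon_{\max}\sqrt L$, $B$, $A_1$ and $A_2$ stay bounded, and so $\Gamma(t)=O(n)$. Therefore

$$
(4D\ln t+1)G+\Gamma(t)B+A_1+A_2=6X_{n+1}+O(n),
$$

which is less than $r(t)$ for large $n$. ∎
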